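# Approximate Equilibria of Sequential First-Price Auctions with Reserve Prices: Nonexistence and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an equilibrium solver for sequential auctions may have nothing to find, and that no algorithm can tell when this happens. We consider first-price auctions with one item per round, reserve prices, continuous bids and independent private values. The winner and price are announced, and ties follow a fixed order. We make three contributions. First, we give an auction with two items and three unit-demand bidders that, for some $\varepsilon>0$, has no $\varepsilon$-Bayes–Nash equilibrium, even in mixed strategies. Second, we prove a *universality theorem*: with general monotone valuations, equilibrium bid distributions can be forced to solve a prescribed system of polynomial differential equations. It follows that auctions with an exact mixed perfect Bayesian equilibrium cannot be algorithmically distinguished from auctions that lack $\varepsilon$-equilibria for some $\varepsilon>0$. This holds with a bounded number of bidders and rounds and at most three types per bidder. Third, for finitely many types, the smallest achievable ex-ante utility loss can nevertheless be computed to any precision.

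## 1 Introduction

Selling items one after another by sealed bid is among the simplest ways to run a market. It is hard to analyze, because each round changes both who still competes and what the bidders know. Closed-form equilibria are rare, so predictions increasingly come from numerical solvers.

### 1.1 Equilibrium search in sequential auctions

Thoma, Bosshard, and Seuken (2025) solve a finite abstraction of a sequential auction and then *verify* the result by bounding the utility loss in the original game. They motivate verification by the lack of existence and convergence guarantees, and ask for which auctions such algorithms provably converge.

Their example of nonexistence, a lone bidder choosing from $(0,1]$, has $\varepsilon$-equilibria for every $\varepsilon>0$. One might therefore hope that, under standard auction rules, a good enough search always drives the verified loss to zero. We show that this is false, and that the auctions for which it is false cannot be recognized.

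### 1.2 Our Contribution

Let $\varepsilon^*(\mathcal A)$ be the infimum of the ex-ante utility loss over all mixed strategy profiles of an auction $\mathcal A$. No sound verifier can certify a smaller loss. We work with first-price rounds, reserve prices, finitely many independent private types, and a fixed tie-breaking order.

First, we show that $\varepsilon^*>0$ for an auction with two rounds and three unit-demand bidders (Section 4). Both numbers are minimal. The example survives smoothing of the priors, and also uniform tie-breaking by a published random order.

Second, we encode polynomial boundary value problems in auctions with monotone valuations (Section 5). Solutions give exact perfect Bayesian equilibria. Conversely, the first-round bids of approximate equilibria accumulate only at solutions. Hence equilibrium existence is undecidable, whether exact or to every accuracy, and whether Bayes–Nash or perfect Bayesian (Section 6.1).

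Third, we show that $\varepsilon^*$ can be approximated to any precision, together with a profile that nearly attains it (Section 6.2). A solver can thus converge to the best possible guarantee, although it cannot decide whether that guarantee is zero.

## 2 Related Work

### 2.1 Equilibrium Existence in Sequential Auctions

Single-round private-value auctions have equilibria under broad conditions (Jackson and Swinkels 2005). So do sequential single-item first-price auctions with complete information (Paes Leme, Syrgkanis, and Tardos 2012). The latter paper treats later rounds as externalities, a view on which our example builds.

With incomplete information, Milgrom and Weber (2000) solve the symmetric case. Revealing bids (Cai, Wurman, and Chao 2007) or lowering the reserve price over time (Gong, Tan, and Xing 2014) can destroy symmetric pure or strictly increasing equilibria. In the second case, equilibria with pooling still exist (Landi and Menicucci 2018). These negative results exclude particular kinds of exact equilibria, whereas we exclude all sufficiently accurate approximate ones.

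Approximate equilibria can fail to exist in discontinuous games (Sion and Wolfe 1957), including timing games (Laraki, Solan, and Vieille 2005). Endogenous tie-breaking restores existence in many single-round auctions (Jackson et al. 2002). The existence theorem of Greinecker, Meier, and Podczeck (2026) for infinite extensive games requires continuous payoffs and noisily observed actions, so it does not apply here.

### 2.2 Equilibrium Computation

Verification originates with Bosshard et al. (2020). It was extended to several rounds by Thoma et al. (2025) and by Pieroth, Kohring, and Bichler (2023). The hardness results that we know for auctions are complexity lower bounds, such as those of Cai and Papadimitriou (2014) and Filos-Ratsikas et al. (2024).

Datta (2003) shows that equilibria of finite games realize all real algebraic varieties. Our universality theorem is a counterpart for differential equations. Equilibrium problems are undecidable in games of unbounded duration (Ummels and Wojtczak 2011; Bouyer, Markey, and Stan 2014). From this literature we borrow the idea of enforcing a constraint through a subgame without equilibrium. Our games have bounded duration, and the computation takes place along the bid axis.

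We also use the encoding of Diophantine equations by sines (Richardson 1968; Laczkovich 2003) and deviations that imitate another type (Syrgkanis and Tardos 2012).

## 3 Preliminaries

### 3.1 Formal Model

An auction $\mathcal A$ sells $T$ items in a fixed order, one per round. Each item has a reserve price. A bidder either abstains or bids at least the reserve. The highest bidder wins and pays her bid, and ties follow a fixed order of the bidders. The winner and price are announced. If all abstain, this is announced and the item is withdrawn. Every bidder may bid in every round.

A *net* bid or price is the amount above the reserve. We write abstention as the net bid $-\infty$. To *quit* is to abstain from then on.

Types are independent. Each bidder $i$ has finitely many types $\theta_i$, each of positive probability. Her value $v_i(\theta_i,S)$ depends only on her own type and bundle, is monotone in $S$, and vanishes at $S=\emptyset$. In computational statements all data are rational.

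### 3.2 Utility and Equilibrium

Utility is value minus payments. A strategy is a Borel map from a bidder's type, her private random seed and the public history to a bid. The *loss* of a profile is the largest ex-ante gain that any bidder can obtain by deviating. A profile with loss at most $\varepsilon$ is an *$\varepsilon$-Bayes–Nash equilibrium* ($\varepsilon$-BNE). We write $\varepsilon^*(\mathcal A)$ for the infimum of the loss.

An *$\varepsilon$-perfect Bayesian equilibrium* ($\varepsilon$-PBE) also specifies public beliefs, which start at the prior and follow Bayes' rule whenever possible. No type may gain more than $\varepsilon$ after any history. This is the notion of Thoma et al. (2025), with mixed strategies allowed. Every $\varepsilon$-PBE is an $\varepsilon$-BNE. We drop $\varepsilon$ when it is zero.

## 4 Equilibrium Nonexistence

The *trap* sells item $A$ and then item $B$, both with reserve price $R\ge3$. Its three bidders have unit demand, so a bundle is worth as much as its best item. Let $p=10^{-2}$ and $\eta=10^{-10}$.

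| Bidder | Type | Probability | Value of $A$ | Value of $B$ |
|---|---|---|---|---|
| 0 | active | $1/2$ | $R+1/8$ | $R+1$ |
| 0 | null | $1/2$ | $0$ | $0$ |
| 1, 2 | active | $p$ | $R+3/8$ | $R+1$ |
| 1, 2 | patient | $1-p-\eta$ | $0$ | $R+1$ |
| 1, 2 | null | $\eta$ | $0$ | $0$ |

**Theorem 1 (Nonexistence).** *Let ties follow either a fixed order in which bidder 0 precedes bidders 1 and 2, or a uniformly random order that is published with each round's result. Then the trap has $\varepsilon^*>0$. For $R=3$, the same holds for some independent priors with smooth positive densities on $[0,5]^2$.*

Intuitively, if bidder 1 or 2 wins $A$, then $B$ is cheap, because bidder 0 is null half of the time. Otherwise bidders 1 and 2 compete away almost all surplus from $B$. Bidder 0 therefore wants $A$ only if neither rival does, and bids the reserve. Each rival wants to beat bidder 0 but lose to the other, and so wants the smallest bid strictly above the reserve. A bid grid contains such a bid. In the continuum, every distribution can be undercut with probability close to one.

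We prove a stronger statement, which lets us embed the trap in larger auctions.

**Proposition 1.** *Consider an auction that sells $A$ and $B$ in consecutive rounds, with either tie rule of Theorem 1. Let bidders 0, 1, 2 be as above and value no other item. Let $E$ be an event determined by the history before $A$. Take a sequence of profiles whose loss tends to zero, and suppose that the following two events have vanishing probability:*

1. *One of bidders 0, 1, 2 wins an item before $A$.*
2. *$E$ occurs and some other bidder wins $A$ or $B$.*

*Then $\mathbb P(E)\to0$.*

An elementary rounding argument shows that the example cannot be made smaller.

**Proposition 2.** *With a fixed tie order, $\varepsilon^*=0$ if there is one round or there are at most two bidders.*

Appendix A.2 contains the proofs.

## 5 Equilibrium Universality

A *polynomial system* $\mathcal P$ is a finite set of equations $P(t,y,y')=0$ in $y=(y_1,\dots,y_d)$. Each $P$ is a polynomial with rational coefficients that is affine in $y'$. A *solution* is a map $y:[0,1]\to\mathbb R^d$ with 1-Lipschitz coordinates and $y(0)=y(1)=0$ that satisfies the equations almost everywhere. For $n\ge2$, define the distribution function
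$$F(b)=(1-b)^{-1/(n-1)}-1,\qquad 0\le b\le\bar b:=1-2^{1-n}.$$

**Theorem 2 (Universality).** *From $\mathcal P$ one can compute an integer $n$ and an auction with at most three types per bidder, in which bidders $1,\dots,d$ each have types named $+$ and $-$, such that the following hold.*

1. *For every solution $y$, there is a PBE in which the first-round net bid of type $\pm$ of bidder $k$ has distribution function $F\pm y_k\circ F$.*
2. *Every sequence of profiles whose loss tends to zero has a subsequence along which these distributions converge weakly to $F\pm y_k\circ F$ for some solution $y$.*

*The numbers of bidders and rounds are bounded in terms of $d$, the degree, and the number of equations.*

In particular, the auction has a PBE if $\mathcal P$ is solvable, and has $\varepsilon^*>0$ otherwise.

### 5.1 Encoding Functions in Bids

Let $\Delta\ge1$ bound the total degrees. Replace each unknown by $\Delta+1$ copies, and add equations that equate the derivatives of the copies. There are now $n=d(\Delta+1)$ unknowns. Using distinct copies for distinct factors, we may assume that every monomial has the form
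$$t^a\prod_{k\in S}y_k\qquad\text{or}\qquad t^a\,y_j'\prod_{k\in S}y_k\quad(j\notin S),\qquad\text{with } a+|S|\le n-1. \tag{1}$$

Each unknown $y_k$ has a bidder called an *encoder*, with types $0,+,-$ of probabilities $\frac12,\frac14,\frac14$. The *core items* are a lead item $L$ and two *tags* $I_k^0,I_k^+$ per encoder. Type $0$ *wants* $I_k^0$, type $+$ wants $L$ and $I_k^+$, and type $-$ wants $L$. A *dealer*, who has a single type, wants all core items.

An *outcome* is a pair $x=(\theta,j)$ of encoder types and a winner of $L$. Here $j$ is an encoder with $\theta_j\ne0$, or the dealer if all types are $0$. The outcome assigns $L$ to $j$, each wanted tag to its encoder, and all other tags to the dealer. Distinct outcomes give distinct allocations of the core items.

Let $y$ have 1-Lipschitz coordinates and vanish at both ends. Let type $\pm$ of encoder $k$ bid on $L$ according to $F\pm y_k\circ F$, while type $0$ abstains and the dealer's net bid is $0$. This defines a random outcome $X$ and a net price $Q$.

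**Lemma 1.** *For every polynomial $P$ with monomials as in (1), one can compute a rational-valued function $g$ on outcomes such that, for all such $y$ and all $b\in[0,\bar b]$,*
$$\mathbb E\big[(g(X)-b)\,\mathbf 1\{Q\le b\}\big]=\int_0^{F(b)}P(t,y(t),y'(t))\,dt. \tag{2}$$

### 5.2 Enforcing the Equations

For each equation $P=0$ we introduce two *monitors*, one for $P$ and one for $-P$. Let $g_c$ be the function from Lemma 1 for monitor $c$. Choose an integer $V\ge1$ above all values of all $g_c$, and set
$$w_{c,x}=V-g_c(x),\qquad W=\sum_{c,x}w_{c,x},\qquad R=2W+3.$$
Each monitor $c$ has her own copy of the trap, with items $A_c,B_c$ and three new bidders. She also has a *bonus item* $D_{c,x}$ for each outcome $x$.

The auction sells $L$, then the pairs $A_c,B_c$, then the tags, and finally the bonus items. Bonus items have reserve price $0$, and all others have reserve price $R$. The tie order lists the encoders, then the dealer, then the rest, with bidder 0 first within each trap. Valuations are as follows.

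- **Trap bidders** are as in Section 4 and value only the items of their own trap.
- **Monitor $c$** is additive and values each $D_{c,x}$ at $w_{c,x}$. With probability $\frac12$ she is *serious* and also wants $L$, at value $R+V$. Otherwise she is a *decoy* and also wants $B_c$, at value $R+1$.
- **Encoders and the dealer** add up the values of their items. An encoder values the core items she wants at $R+1$ and the other core items at $W$. The dealer values each core item at $R$. Each of these bidders values $D_{c,x}$ at $w_{c,x}$ if her set of core items differs from the one that $x$ assigns to her, and at $0$ otherwise.

The last valuations are monotone because every core item is worth at least $W$.

The tags reveal the encoders' types. A monitor who stays out of the first round then faces competition on all her bonus items except $D_{c,X}$, and earns $w_{c,X}$. By (2), a serious monitor gains from bidding on $L$ exactly when the integral of her polynomial is positive somewhere.

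But no monitor can win $L$ in equilibrium. The possibility of a decoy gives her trap an equilibrium, and a win would reveal that she is serious. Hence the equations must hold. Appendices A.3 and A.4 contain the proofs.

## 6 Limits of Equilibrium Search

### 6.1 Existence Is Undecidable

**Theorem 3 (Undecidability).** *There is a computable map from Turing machines to auctions with a bounded number of bidders and rounds, and at most three types per bidder, with the following property. If the machine does not halt, the auction has a PBE. If it halts, the auction has $\varepsilon^*>0$.*

Thus it is undecidable whether an auction has a BNE, whether it has a PBE, and whether it has an $\varepsilon$-BNE or an $\varepsilon$-PBE for every $\varepsilon>0$. The proof, in Appendix A.5, builds a polynomial system that searches for a root of a Diophantine equation and blows up if one exists.

### 6.2 The Optimal Loss Is Computable

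**Theorem 4.** *Given an auction $\mathcal A$ with a fixed tie order and a rational $\delta>0$, one can compute $\varepsilon^*(\mathcal A)$ to within $\delta$. One can also compute a profile that uses finitely many bids and has loss at most $\varepsilon^*(\mathcal A)+\delta$.*

The proof is in Appendix A.6. It searches over the locations of boundedly many bids, rather than fixing a grid, and is not meant to be practical. Together, Theorems 3 and 4 show that deciding whether $\varepsilon^*=0$ is $\Pi^0_1$-complete.

## 7 Conclusion

We have shown that a large verified loss need not be the solver's fault. It can be a property of the auction, already with two items and three unit-demand bidders, and in general its presence is undecidable. Any decidable class on which solvers reach every accuracy must therefore omit some auctions that have an exact PBE.

Our constructions use reserve prices, heterogeneous items and standard tie rules. It remains open whether approximate equilibria always exist without reserve prices or with identical items. We also leave open whether Theorem 4 extends to the loss measured after every history.

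## Appendix A: Proofs

Bids and prices are net of the reserve, except in A.6. For a sequence of profiles with vanishing loss, "w.h.p." means with probability $1-o(1)$. Since types have fixed positive probabilities, no type can gain more than $o(1)$ by deviating. The deviations below lose at most a bounded amount on any play, so events of probability $o(1)$ reduce their gains by only $o(1)$.

### A.1 Two Auxiliary Lemmas

Call a bid *idle* if winning with it leaves the bidder at least $1$ worse off than quitting just before it, whatever happens later.

**Lemma 2.** *In an $\varepsilon$-BNE, each bidder wins with an idle bid with probability at most $\varepsilon$.*

*Proof.* Let her abstain in place of each idle bid. The announcement shows whether the bid would have won. If so, she quits and gains at least $1$. If not, the history is unchanged and she continues. ∎

The next lemma is a Bertrand-type bound. Its deviation is familiar from Feldman, Lucier, and Nisan (2016) and Bergemann, Brooks, and Morris (2017).

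**Lemma 3.** *Fix an $\varepsilon$-BNE, a round with reserve $r$, an event $C$ determined by the earlier history, two bidders, and $w>0$. Define two quantities, each summed over the two bidders:*

- *$\pi$ is the probability that $C$ occurs and the bidder's marginal value for the item is not $r+w$.*
- *$s$ is the expectation, on $C$, of the positive part of the utility she gains in later rounds.*

*Let $q$ be the net price, with $q=0$ if the item is unsold. Then*
$$\mathbb E[(w-q)^+\mathbf 1_C]\le2\sqrt{w\,\mathbb P(C)\,\lambda},\qquad\text{where }\lambda=2\varepsilon+s+w\pi.$$

*Proof.* Let $G(x)=\mathbb P(C,\,q<x)$ and $I(x)=\int_0^xG=\mathbb E[(x-q)^+\mathbf 1_C]$. Fix $x\in(0,w)$ with $\mathbb P(q=x)=0$. On $C$, a bidder with marginal value $r+w$ can raise any bid below $x$ to $x$, and quit if the raised bid wins. This changes play only when $q<x$, and then earns $w-x$. Adding the two bidders' gains gives
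$$2\varepsilon\ge2(w-x)G(x)-w\pi-s-\mathbb E[(w-q)\mathbf 1\{C,\,q<x\}].$$
The last expectation equals $(w-x)G(x)+I(x)$. Hence $((w-x)I(x))'\le\lambda$ almost everywhere, and
$$I(w)\le I(x)+(w-x)\mathbb P(C)\le\frac{\lambda w}{w-x}+(w-x)\mathbb P(C).$$
Optimize over $x$. If the minimizer is not positive, use $I(w)\le w\,\mathbb P(C)$ instead. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 1.** Suppose that $\mathbb P(E)$ stays bounded away from zero along a subsequence. Let $H$ be the history before $A$ that would arise if bidders 0, 1, 2 abstained until then. It is independent of their types and seeds, and equals the true history w.h.p. We condition on $H\in E$, and deviate only on $E$ and only from round $A$ onward.

Hold fixed all seeds, all tie orders and the other bidders' types, and run the auction once for each of the 18 type profiles of bidders 0, 1, 2. A statement that holds w.h.p. then holds w.h.p. in all runs at once.

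*Step 1: Who bids.* By Lemma 2 and the hypothesis, w.h.p. only active types win $A$, and $B$ is won only by a non-null trap bidder who does not hold $A$. The runs without an active bidder then show that only active types bid on $A$.

In any run, turning the trap bidders who did not win $A$ into null types leaves the announcement unchanged and leaves $B$ unsold. So w.h.p. only non-null trap bidders who do not hold $A$ bid on $B$. This also describes the others' bids when a trap bidder deviates and loses $A$, since the history is then that of the run in which she is null.

*Step 2: $B$ is cheap if bidder 1 or 2 wins $A$.* Let $\{j,k\}=\{1,2\}$. Let $J$ be the event that, in the run with bidder 0 null and the true types of 1 and 2, bidder $j$ wins $A$ and bidder $k$ bids more than $2/3$ on $B$.

Let $k$ replace such bids by $0$ whenever $j$ has won $A$. If $j$ wins against an active bidder 0, she wins at the same price against a null one. So the deviation matters only on $J$. There it gains at least $2/3$ if bidder 0 is null, and loses at most $1/3$ otherwise. Hence $\mathbb P(J)=o(1)$.

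*Step 3: $B$ is expensive otherwise.* Let $C$ be the event that $E$ occurs and neither 1 nor 2 wins $A$. Apply Lemma 3 to bidders 1 and 2 with $w=1$, $s=0$ and $\pi\le2\eta\,\mathbb P(E)+o(1)$. Given $E$, any trap bidder's expected positive surplus from $B$ on $C$ is at most $2\sqrt{2\eta}+o(1)$. This is eventually below $\kappa=3\cdot10^{-5}$.

Let $\beta_k$ be the bid on $A$ of the active type of bidder $k$. It is a function of $H$ and her seed. The remaining deviations change this bid. A deviator who wins $A$ quits. If both the new and the old bid lose, she continues as before.

*Step 4: Bidder 0 bids the reserve.* Let her replace abstention by the bid $0$. If neither rival is active, she earns $1/8$ and forgoes surplus on $C$. Otherwise she loses at most $1$. Her gain is at least
$$\mathbb P(\beta_0=-\infty)\Big(\frac{1-2p}{8}-2p\Big)-2\kappa-o(1),$$
so eventually $\mathbb P(\beta_0=-\infty)<0.01$.

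Next let her replace every positive bid by $0$, and bid $3/4$ on $B$ if this turns a win into a loss. By Step 2, she then earns $1/4$ in place of at most $1/8$. If she still wins, she saves $\beta_0$. W.h.p. this deviation does no harm, so
$$\beta_0^+\to0\text{ in probability},\qquad\mathbb P(0<\beta_k\le\beta_0)=o(1)\quad(k=1,2). \tag{3}$$

*Step 5: Bidders 1 and 2 bid above the reserve.* Let $\alpha=\mathbb P(\beta_k\le0)$, and let $k$ replace such bids by $0.01$. If the other bidder in $\{1,2\}$ is active, she loses at most $1$. Otherwise she wins w.h.p., by (3).

If the old bid would also have won, the deviation costs $0.01$. If not, she earns $0.365$ and forgoes surplus on $C$. When $\beta_0\ge0$, the old bid would have lost to bidder 0 with probability at least $1/4$. Since $0.365(1-p)/4>0.09$, her gain is at least
$$0.09(\alpha-0.01)-(p+0.01)\alpha-\kappa/p-o(1).$$
So eventually $\alpha<0.06$.

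*Step 6: Undercutting.* After passing to a subsequence and relabeling, there is an event $J'$ of probability at least $1/4$ on which $\beta_1,\beta_2>0$ and $\beta_1$ beats $\beta_2$.

Bidder 1 simulates $m=10^4$ copies of $\beta_0$ with fresh seeds. Let $b^*$ be the maximum of $0$ and these copies, plus a positive increment. Each copy has the same joint law with $\beta_k$ as $\beta_0$ has. So by (3), if the increment shrinks fast enough, w.h.p. $\beta_k>0$ implies $\beta_k>b^*$ for $k=1,2$. By exchangeability, $\mathbb P(\beta_0\ge b^*)\le1/(m+1)$.

Bidder 1 now bids $\min(\beta_1,b^*)$, and bids $0$ on $B$ if this turns a win into a loss. The event $\beta_0\ge b^*$ costs her at most $1/(m+1)$. Outside it, w.h.p. a win turns into a loss only on $J'$ with bidder 2 active.

When $J'$ occurs and bidder 2 is active, she gives up at most $3/8$ and earns $1$ whenever bidder 0 is null. Her gain is thus at least
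$$\frac p4\Big(\frac12-\frac38\Big)-\frac1{m+1}-o(1)>10^{-4},$$
a contradiction. ∎

**Proof of Theorem 1.** Proposition 1, with $E$ the sure event, gives $\varepsilon_0:=\varepsilon^*>0$.

Choose smooth positive densities such that each bidder's value vector can be coupled with her finite type at expected sup-distance at most $\varepsilon_0/4$. A bidder can draw either of the two from the other using her seed. So strategies translate between the two auctions in both directions, and expected utilities change by at most $\varepsilon_0/4$. Every profile of the smoothed auction therefore has loss at least $\varepsilon_0/2$. ∎

**Proof of Proposition 2.** The case of one bidder is trivial. Otherwise restrict bids to the multiples of $\delta$ up to a level at which they are idle, and take a Nash equilibrium of this finite game. As in Lemma 2, deviations need not use higher bids.

With one round, any deviation is within $\delta$ of abstaining or of the next higher grid bid.

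With two bidders, round the bids of the bidder who wins ties down, and those of the other bidder up. This preserves every comparison with an opposing grid bid. Let each bidder interpret her opponent's announced prices by this rounding. Every deviation then has a grid counterpart with the same allocation and with payments within $T\delta$. ∎

### A.3 Proof of Lemma 1 and Theorem 2(1)

**Proof of Lemma 1.** With $t=F(b)$ we have $\mathbb P(Q\le b)=((1+t)/2)^n$, and so
$$b\,\mathbb P(Q\le b)=2^{-n}\big((1+t)^n-(1+t)\big).$$
This is the integral from $0$ to $t$ of a polynomial of degree $n-1$. By linearity, it suffices to write the integral of each monomial (1) as $\mathbb E[g(X)\mathbf 1\{Q\le b\}]$.

Consider the functions $\phi^1=(2,0,0)$, $\phi^t=(0,2,2)$ and $\phi^y=(0,2,-2)$ of the types $(0,+,-)$. On the event that encoder $k$ does not bid above $F^{-1}(t)$, they integrate to $1$, $t$ and $y_k(t)$, respectively.

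If the monomial contains $y_j'$, set $\phi_j=\phi^y$. Otherwise choose any $j\notin S$ and set $\phi_j=\phi^t$. Set $\phi_k=\phi^y$ for $k\in S$, set $\phi_k=\phi^t$ for $a$ further encoders, and set $\phi_k=\phi^1$ for the rest. Define
$$g(\theta,j')=\mathbf 1\{j'=j\}\prod_k\phi_k(\theta_k).$$
Integrating over the winning bid of $j$ gives the claim, since bids are independent and atomless. ∎

In the auction of Section 5.2, *every bid on an unwanted item with reserve $R$ is idle*. Here a trap bidder wants the items that she values positively. Such an item adds at most $W$ to the bidder's value, and later rounds yield at most $W+2$, while $R=2W+3$.

**Proof of Theorem 2(1).** Beliefs are products. The belief about each bidder is updated by Bayes' rule from the fact that she won at the announced price, or lost. If that fact is impossible under her strategy, the belief is unchanged, with one exception: a trap bidder who wins her own $A_c$ is believed to be active.

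In particular, the beliefs about the bidders of trap $c$ equal the prior until $A_c$ is sold. Monitor $c$ is believed to be a decoy with probability $\frac12$ until $B_c$ is sold. We give the strategies from the last round backward, and check optimality at every history. Bidders who are not mentioned abstain, which is optimal because they cannot profit from winning.

*Bonus items.* Values are commonly known. If at least two bidders value $D_{c,x}$, they all bid $w_{c,x}$. Otherwise only the monitor values it, and she bids $0$. These bids are optimal. Encoders and the dealer earn nothing in these rounds, whatever they hold.

*Tags.* The encoder type that wants the tag bids $0$, as does the dealer. The encoder wins the tie and earns $1$. Neither can do better.

*Item $B_c$.* Consider the three trap bidders and the monitor. Let $z_i>0$ be the public probability that bidder $i$ does not have marginal value $R+1$. At least two of the $z_i$ are below $1$. Let $i^*$ minimize $z_i$, and let $u=\prod_{i\ne i^*}z_i$. For $b\in[0,1-u]$, define $\gamma(b)\in[\min_{i\ne i^*}z_i,1]$ by
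$$(1-b)\prod_{i\ne i^*}\max(z_i,\gamma(b))=u.$$
The types with marginal value $R+1$ mix so that bidder $i$'s overall probability of abstaining or bidding at most $b$ is $\max(z_i,\gamma(b))$. If $z_i=1$, such a type bids $1-u$.

Only $i^*$ can have an atom, at $0$, where she earns $u$. A bid $b\in(0,1-u]$ earns $u\gamma(b)/\max(z_i,\gamma(b))\le u$, with equality on $i$'s support. No other bid earns more. So this is an equilibrium in which each such type earns $u$.

*Item $A_c$.* Active bidder 0 bids $0$. Active bidders 1 and 2 mix so that each one's overall probability of abstaining or bidding at most $b$ is $G_*(b)=(1-p)/(1-8b)$, for $b\in[0,p/8]$.

A loser $k\in\{1,2\}$ then has $z_k\le\eta/(1-p)$. So $u=\frac14$ if bidder 1 or 2 wins at a positive price, and $u\le\eta$ if bidder 0 wins or the item is unsold. For active bidder 1 or 2, a bid $b\in(0,p/8]$ earns
$$\big(\tfrac38-b\big)G_*(b)+\tfrac14\big(1-G_*(b)\big)=\tfrac14+\tfrac{1-p}{8}.$$
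Higher bids earn less. Abstaining or bidding $0$ earns at most $\frac38(1-p)+\frac p4$, which is the same amount. Active bidder 0 prefers bidding $0$ to abstaining, since $\frac18>\eta$. A higher bid only raises her payment or replaces $\frac14$ by less than $\frac18$.

*Item $L$.* Encoders and the dealer bid as in Section 5.1. Their later payoffs do not depend on this round. For types $\pm$, every bid in $[0,\bar b]$ earns $(1-b)((1+F(b))/2)^{n-1}=2^{1-n}$, and higher bids earn less. The dealer cannot profit.

A serious monitor who loses earns $w_{c,X}$. If she wins $L$, the core allocation agrees with no outcome, so she earns nothing later. Her gain from a bid $b\in(0,\bar b]$ is therefore the left side of (2), which is zero because $y$ is a solution. The bid $0$ loses to the dealer, and bids above $\bar b$ are worse than $\bar b$. So abstaining is optimal. ∎

### A.4 Proof of Theorem 2(2)

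Take a sequence of profiles with vanishing loss. By Lemma 2, w.h.p. nobody wins an unwanted item with reserve $R$.

*Step 1: No monitor wins $L$.* Let $E$ be the event that monitor $c$ wins $L$. On $E$ she is serious w.h.p., so nobody outside her trap wants $A_c$ or $B_c$. Her trap bidders want no earlier item. Proposition 1 gives $\mathbb P(E)\to0$.

*Step 2: Bonus rounds.* Fix an allocation of the core items, and let $C$ be the public event that it occurs. The allocation *matches* $x$ if the encoders and the dealer hold exactly what $x$ assigns to them. Call $D_{c,x}$ *contested* if the allocation does not match $x$. Encoders and the dealer value only contested bonus items.

We show by backward induction that $\mathbb E[(w_{c,x}-q)^+\mathbf 1_C]=o(1)$ for every contested item $D_{c,x}$. There are two cases.

- The allocation matches some $x'\ne x$. Two different allocations of the same items differ in at least two bundles. So two bidders among the encoders and the dealer value $D_{c,x}$.
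- The allocation matches no outcome. Then all bonus items are contested, and $D_{c,x}$ is valued by monitor $c$ and by an encoder or the dealer.

In either case we have two bidders whose later gains come only from contested items. Lemma 3 applies with $\pi=0$ and $s=o(1)$.

Consequently, up to an error whose positive part has expectation $o(1)$, encoders and the dealer earn at most $0$ in the bonus rounds. Monitor $c$ earns at most $w_{c,x}$ if the allocation matches $x$, and at most $0$ if it matches no outcome.

*Step 3: Tags reveal types.* The dealer could quit at the start, so by Step 2 his expected net payments for core items are $o(1)$. Fix $\delta\in(0,1)$. W.h.p., a tag that is not bought by an encoder who wants it is unsold or sells below $\delta$.

An encoder type who wants a tag can raise any lower bid on it to $\delta$, and quit if the raised bid wins. If she misses the tag with probability $\alpha$, this gains at least $\alpha(1-\delta)-\delta-o(1)$. As $\delta$ is arbitrary, w.h.p. every encoder holds exactly the tag that she wants, if any.

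*Step 4: Encoders bid myopically on $L$.* When all encoders have type $0$, w.h.p. $L$ is unsold or sells to the dealer below $\delta$. First-round bids are independent. So for every $\delta>0$, w.h.p. all bids on $L$ other than those of types $\pm$ are below $\delta$.

Let $S_k$ be the supremum of the expected first-round surplus available to types $\pm$ of encoder $k$. Let $u_k^\pm$ be their actual expected first-round surpluses. Type $-$ earns at most $u_k^-+o(1)$ overall, and could quit after the first round. So $u_k^-\ge S_k-o(1)$.

Type $+$ earns at most $u_k^++1+o(1)$ overall. She could bid on $L$ as type $-$ does, abstain until $I_k^+$, bid $\delta$ on it, and quit. W.h.p. she then faces the same history as type $-$, at which all bids on $I_k^+$ are below $\delta$ by Step 3. This earns $u_k^-+1-\delta-o(1)$. Hence also $u_k^+\ge S_k-o(1)$.

*Step 5: The limit distributions.* Pass to a subsequence along which $S_k\to s_k$ and the bid distributions of types $\pm$ converge weakly on $[-\infty,\infty]$. Let $\mu_k$ be the average of the two limits, and let $G_k(b)=\frac12+\frac12\mu_k([-\infty,b])$. Bidding slightly above $b$ shows that
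$$(1-b)\prod_{j\ne k}G_j(b)\le s_k\qquad(0\le b<1). \tag{4}$$
In particular $s_k>0$. By Step 4, each point of the support of $\mu_k$ is a limit of bids whose surplus tends to $s_k$. So the support lies in $[0,1)$, and (4) holds with equality on it.

At the top of this support $G_k=1$, so (4) gives $s_j\ge s_k$ for all $j$. Thus all $s_k$ are equal. Then (4) gives $G_k\le G_j$ on the support of $\mu_k$, and hence everywhere by monotonicity. So all $G_k$ equal one function $G$, and all $\mu_k$ equal one measure $\mu$.

Suppose that $\mu$ has an atom at $b$. Consider the event that encoders 1 and 2 have types $\pm$ and bid within $\delta$ of $b$, while all other encoders have type $0$. Its probability is eventually at least some $2\rho>0$ that does not depend on $\delta$. One of the two loses on at least half of it. Raising all her bids within $\delta$ of $b$ to $b+2\delta$ adds at least $\rho(1-b-2\delta)-3\delta-o(1)$ to her first-round surplus. For small $\delta$ this contradicts Step 4.

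So $G$ is continuous and $G(0)=\frac12$. It cannot be constant on an interval $[b',b]$ with $0\le b'<b$ and $b$ in the support, since $b'$ would then violate (4). The support is therefore an interval starting at $0$, and equality in (4) gives $G=(1+F)/2$.

The two limit distribution functions of encoder $k$ average to $F$, so they have the form $F\pm y_k\circ F$. Both are nondecreasing. Hence $y_k$ is 1-Lipschitz and vanishes at $0$ and $1$.

*Step 6: The equations hold.* Let a serious monitor $c$ bid $b\in(0,\bar b]$ on $L$. She quits if she wins, and otherwise continues as before. W.h.p. her original bid is below $b$ and loses, so play changes only when $b$ wins. She then earns $V-b$.

By Steps 3 to 5, w.h.p. the original core allocation can match only the outcome $x$ determined by the encoders' types and bids. By Step 2 she forgoes at most $w_{c,x}$, up to a vanishing error. The limit distributions are atomless, so the limit inferior of her gain is at least
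$$\mathbb E\big[(V-b-w_{c,X})\mathbf 1\{Q\le b\}\big]=\pm\int_0^{F(b)}P\,dt,$$
where the sign is that of her polynomial. This must be nonpositive for both signs and every $b$. Hence $P=0$ almost everywhere, and $y$ is a solution. ∎

### A.5 Proof of Theorem 3

By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), there is a fixed integer polynomial $\Phi(e,a_1,\dots,a_m)$ such that machine $e$ halts if and only if $\Phi(e,\cdot)$ has an integer root. Let $k\ge1$ be its degree.

*From roots to small values.* Define the polynomial
$$\Pi(x_0,\dots,x_m)=\big(x_0^k\,\Phi(e,x_1/x_0,\dots,x_m/x_0)\big)^2+(x_0-3)^2.$$
Compute an integer $C$ such that $\Lambda(x)=C(1+\|x\|^2)^k$ bounds $\|\nabla\Pi\|$ within sup-distance $2$ of $x$. Set
$$\Xi(x)=\Pi(x)+2\Lambda(x)^2\sum_{i=0}^m\sin^2x_i.$$
If $a$ is an integer root, then $\Xi(\pi,\pi a)=(\pi-3)^2<\frac14$.

If there is no root, then $\Pi\ge1$ on the lattice $\pi\mathbb Z^{m+1}$. Let $\rho$ be the distance from $x$ to this lattice. Then $\sum_i\sin^2x_i\ge\rho^2/4$, and so
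$$\Xi(x)\ge1-\Lambda\rho+\tfrac12\Lambda^2\rho^2\ge\tfrac12.$$

*A dense curve.* The curve $x_i(\tau)=\tau\sin(\tau^{2i+2})$, for $\tau\ge0$, is dense in $\mathbb R^{m+1}$. To see this, fix a target $\xi$ and a large $\tau_{-1}=U$. The phase of $x_i$ advances by $2\pi$ within time $O(U^{-2i-1})$. So we can successively choose $\tau_i\in[\tau_{i-1},\tau_{i-1}+O(U^{-2i-1})]$ with $x_i(\tau_i)=\xi_i$. Since $|x_i'|=O(U^{2i+2})$ and $\tau_m-\tau_i=O(U^{-2i-3})$, we get $x(\tau_m)=\xi+O(1/U)$.

Let $f(\tau)=4\,\Xi(x(\tau))-1$, and note that $f(0)>0$. If the machine does not halt, then $f\ge1$ everywhere. If it halts, then $f$ has a positive zero.

*The differential equations.* Consider unknown functions $s_i,\bar s_i,z_i,\bar z_i,h$ of $\tau\ge0$ that vanish at $0$ and satisfy
$$\begin{aligned}
s_i'&=(2i+2)\tau^{2i+1}(1-\bar s_i), & \bar s_i'&=(2i+2)\tau^{2i+1}s_i,\\
z_i'&=(s_i+\tau s_i')(1-\bar z_i), & \bar z_i'&=(s_i+\tau s_i')z_i,
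\end{aligned}$$
$$h\cdot\Big(4\Pi(\tau s)+8\Lambda(\tau s)^2\sum_iz_i^2-1\Big)=\tau.$$
Among locally Lipschitz functions, the first two lines force $s_i=\sin(\tau^{2i+2})$ and $z_i=\sin x_i(\tau)$, with $\bar s_i$ and $\bar z_i$ equal to one minus the corresponding cosines. The last line then reads $hf=\tau$. So there is no solution if the machine halts.

Otherwise there is a solution. Using $f\ge1$, every unknown $u$ then satisfies $|u|,|u'|\le C'(1+\tau)^{K-2}$. Here the integer $C'$ is computable from $e$ without knowing whether the machine halts, and the integer $K\ge2$ does not depend on $e$.

*Compressing time.* Substitute $\tau=t/(1-t)$, and replace each unknown $u$ by
$$y(t)=\frac{(1-t)^K\,u(\tau)}{C'(K+1)}.$$
After multiplication by powers of $1-t$, the equations form a polynomial system. If the machine does not halt, the bounds above give $|y'|\le1$ and $y(0)=y(1)=0$, so this system is solvable. Conversely, any solution of it yields locally Lipschitz functions $u$ on $[0,\infty)$ that satisfy the original equations, so the machine does not halt.

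The degree and the numbers of unknowns and equations are bounded independently of $e$. Theorem 2 completes the proof. ∎

### A.6 Proof of Theorem 4

Assume at least two bidders, and measure bids in gross terms. Let $M$ exceed all values and reserve prices by at least $1$. Bids of $M$ or more are idle, so best responses can avoid them as in Lemma 2. Map $[M,\infty)$ increasingly onto $[M,M+1)$, and let bidders invert this map when they read announcements. This does not increase the loss, so we may assume that all bids are at most $M+1$.

Call a profile *$K$-simple* if, at each history, each bidder has a list of at most $K$ bids. She randomizes over her list and abstention, depending only on her type and the history. Once anybody wins with an unlisted bid, everybody bids $M+1$ in all later rounds.

**Claim.** *For every $\delta>0$ one can compute $K$, depending only on $\delta$, $T$, $M$ and the numbers of bidders and types, with the following property. For any initial holdings and independent priors, every profile $\sigma$ can be replaced by a $K$-simple one. For every type, including types of probability zero, this lowers expected utility by at most $\delta$ and raises best-response utility by at most $\delta$.*

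We use induction on $T$, the case $T=0$ being trivial. For each first-round announcement $h$, define a continuation profile $\sigma^h$. In it, each type draws her seed from its conditional law given that she won at the announced price, or given that she lost. She quits if the latter has probability zero. These are separate conditions on each bidder's own seed. So playing $\sigma^h$ with fresh seeds after $h$ is equivalent to $\sigma$, also against deviations.

Each bidder faces a finite-horizon Borel decision problem with bounded rewards. Her optimal values are therefore universally measurable and satisfy Bellman's equation (Bertsekas and Shreve 1978, Chapters 8 and 10).

Let $m_j$ be the sum of the first-round bid distributions of bidder $j$'s types, and let $\rho_{j\theta}$ be the density of type $\theta$ with respect to $m_j$. For $\gamma>0$, partition the bid range into $O(1/\gamma)$ *cells*. Each cell is a point or an open interval, and each open interval has total mass at most $\gamma$ under the $m_j$. A bid *surely loses* to $j$'s bid $b$ if it is an abstention, lies in a lower cell, or lies in the same one-point cell and loses the tie.

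For each bid $b$ of bidder $j$, form the vector $\Psi_j(b)$ with the following entries:

1. The densities $\rho_{j\theta}(b)$.
2. For each type $\theta$ of $j$, the product of $\rho_{j\theta}(b)$ and her utility from winning at $b$ and following $\sigma^{(j,b)}$.
3. For each type of each $i\ne j$, her utility from following $\sigma^{(j,b)}$, and her best-response utility against it.

In these utilities, the types of an opponent other than $j$ are weighted by the prior times the probability of surely losing. In item 3, the types of $j$ are weighted by the prior times $\rho_{j\theta}(b)$.

Richter's theorem (1957) states that the integrals of finitely many integrable functions against a finite measure are reproduced by a nonnegative measure with at most that many atoms. On each cell, replace $m_j$ by such a measure for $\Psi_j$. Keep the densities $\rho_{j\theta}$ and the continuation profiles, and list the atoms. Each type's probability of each cell is preserved.

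Before and after this change, two bids fall into the same open cell with probability $O(\gamma)$. This remains true if one bidder deviates. Up to $O(\gamma)$, each type's utility is therefore determined by the preserved integrals and the unchanged no-sale term.

The same holds for the value of any first-round action followed by a best response, apart from the term in which the deviator wins. Up to $O(\gamma)$, that term is unchanged if her bid is listed. Otherwise it does not increase, since she can then gain nothing in later rounds. The implied constants are computable, so we can choose $\gamma$ to make all errors at most $\delta/2$.

Finally, apply the induction hypothesis with $\delta/2$ after each of the finitely many listed announcements and after no sale, using the new posteriors. If an announcement is impossible for some bidder, only she can reach it, and the belief about her may be arbitrary. This proves the claim.

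By the claim, the infimum of the loss over $K$-simple profiles lies in $[\varepsilon^*,\varepsilon^*+2\delta]$. Such profiles are described by a bounded number of real bids and probabilities, and their loss is a semialgebraic function of these numbers. Quantifier elimination over the reals (Tarski 1951) approximates the infimum to within $\delta$, and yields a profile with algebraic entries whose loss is within $\delta$ of it. Rescaling $\delta$ completes the proof. ∎
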